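# A Short Convergence Proof for QUIC & DIRTY, Without Subspace Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

QUIC & DIRTY, due to Hsieh, Dhillon, Ravikumar, Becker and Olsen, is a proximal Newton method for superposition-structured estimators that restricts each step to an active subspace. Its main guarantee is global convergence with an asymptotically quadratic rate. We give a short proof that evaluates one optimality inequality at four points. The proof imports no convergence theorem, does not identify the final support, and does not need strict complementarity. Global convergence holds for all decomposable norms. The quadratic rate holds for arbitrary norms when the full subproblem is solved, which is the theorem as printed. With restricted subproblems it holds whenever finitely many subspaces occur, and so for every combination of sparse and group sparse regularizers. We show by counterexample that the restricted version is false for the nuclear norm, and that the rate requires an Armijo constant below 1/2.

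## 1 Introduction

Many high-dimensional models are best described by a sum of components with different structures. Examples are sparse plus low-rank precision matrices [3] and sparse plus group sparse regression coefficients [8]. For $\theta=[\theta^{(1)},\dots,\theta^{(k)}]$ with $\theta^{(r)}\in\mathbb R^n$, write $\bar\theta=\sum_r\theta^{(r)}$. The estimators for these "dirty" models solve

$$\min_\theta\ F(\theta):=\mathcal L(\bar\theta)+h(\theta),\qquad h(\theta):=\sum_{r=1}^k\lambda_r\|\theta^{(r)}\|_r, \tag{1}$$

where $\mathcal L$ is a smooth convex loss, each $\|\cdot\|_r$ is a norm, and $\lambda_r>0$.

Hsieh et al. [6] proposed a proximal Newton method for (1), extending the QUIC algorithm [7]. Their main result, [6, Theorem 3], asserts convergence at an asymptotically quadratic rate. The analysis faces two obstacles: the Hessian in $\theta$ is singular, and the search subspace changes at each step. The proof in [6] passes to an infimal convolution of the regularizers and builds a surrogate Hessian to model the restriction. It then argues that the final support is identified under strict complementarity. Along the way it invokes convergence theorems from [10], [13] and [15].

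We know of no shorter analysis of this algorithm. Singular Hessians are treated without a subspace restriction in [15, 9], and the superlinear rate in [17] is proved with the shrinking strategy turned off. Nghia, Vo and Vu [11] obtain a quadratic rate without strict complementarity for a different method, with polyhedral regularizers and a unique minimizer.

Our main contribution is a **direct proof**, based on two observations. First, global convergence only requires the subspace to contain the iterate and the thresholded gradient. Second, the quadratic rate only requires it to contain *some* minimizer. This is automatic for a subspace that is used infinitely often, because it contains a cluster point of the iterates. The singular Hessian never enters, since we measure steps and errors through their sums.

We also clarify the **scope of the theorem**. Its printed statement refers to the full subproblem [6, eq. (8)], while the algorithm uses the restricted subproblem [6, eq. (11)]. We prove the first version for all norms. We prove the second whenever finitely many subspaces occur, which includes every run in which the identification claimed in [6] takes place. We do not prove the second version for all decomposable norms, because it is false for the nuclear norm.

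**Outline of the paper.** Sections 2 and 3 recall the setting and the algorithm. Section 4 states the guarantees, and Section 5 specializes them to particular regularizers. The complete proof of the main theorem is in Appendices 6.1–6.3, and the remaining appendices are not needed for it.

## 2 Background

We write $|\cdot|$ for the Euclidean norm. A bar always denotes the sum of the $k$ components, so $|\bar z|\le\sqrt k\,|z|$.

**Decomposable norms.** Following [2], a norm with dual $\|\cdot\|^*$ is decomposable if each $x$ has a subspace $\mathcal T(x)$ and a vector $u_x\in\mathcal T(x)$ with

$$\partial\|x\|=\{u_x+v: v\perp\mathcal T(x),\ \|v\|^*\le1\}. \tag{2}$$

We need only the consequence $x\in\mathcal T(x)$, noted in [4]. It holds because all subgradients have the same inner product $\|x\|$ with $x$, so $\langle v,x\rangle=0$ in (2). The regularizers considered in [6] are the following.

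- *Group norms.* These are sums of norms over disjoint blocks of coordinates, such as $\ell_1$, $\ell_{1,2}$ and $\ell_{1,\infty}$. As in [6], $\mathcal T(x)$ consists of the vectors supported on the nonzero blocks of $x$. Clearly $x\in\mathcal T(x)$.
- *The nuclear norm.* For a thin SVD $X=U\Sigma V^T$, the subspace satisfying (2) is $\mathcal T(X)=\{UA^T+A'V^T\}$, with $A,A'$ arbitrary.

**Standing assumptions.** The loss is convex and twice continuously differentiable, and the set of minimizers of $F$ is nonempty and bounded. The last condition holds if the optimal sum exists and is unique, or if $\mathcal L$ is bounded below. In particular, it holds if $\mathcal L$ is strongly convex. Since $F$ is convex, all its sublevel sets are then compact [12, Corollary 8.7.1].

**First-order optimality.** Let $f$ be differentiable and $g$ convex. If $y$ minimizes $f+g$ over a subspace $\mathcal S$, then

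$$g(y)-g(z)\le\langle\nabla f(y),z-y\rangle\qquad\text{for all }z\in\mathcal S. \tag{3}$$

To see this, compare $y$ with $y+s(z-y)$ and let $s\downarrow0$.

## 3 The framework

### 3.1 Quadratic Approximation

At the iterate $\theta_t$, set

$$G_t=\nabla\mathcal L(\bar\theta_t),\qquad \ell_t(z)=\langle G_t,\bar z\rangle+h(z).$$

The function $\ell_t$ is convex and subadditive, and $\ell_t(0)=0$. If $\mathcal L$ is $m$-strongly convex, let $H_t=\nabla^2\mathcal L(\bar\theta_t)$. Otherwise, as in [6], let $H_t=\nabla^2\mathcal L(\bar\theta_t)+mI$ for a fixed $m>0$. In both cases $H_t\succeq mI$.

Given a subspace $\mathcal S_t\ni\theta_t$, the Newton direction is $d_t=y_t-\theta_t$, where

$$y_t\in\operatorname*{argmin}_{z\in\mathcal S_t}\ \ell_t(z)+\tfrac12\langle H_t(\bar z-\bar\theta_t),\bar z-\bar\theta_t\rangle. \tag{4}$$

A solution exists because the smooth part is bounded below and $h$ is coercive. Any solution may be chosen. For a fixed $\sigma\in(0,1)$, the step size $\alpha_t$ is the first $\alpha\in\{1,\frac12,\frac14,\dots\}$ that passes the Armijo test of [14]:

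$$F(\theta_t+\alpha d_t)\le F(\theta_t)+\sigma\alpha\delta_t,\qquad\delta_t:=\ell_t(y_t)-\ell_t(\theta_t). \tag{5}$$

This is the form of the test used in the proofs of [6].

Put $w_t=H_t\bar d_t$. Applying (3) to (4) gives the inequality on which the analysis rests:

$$\ell_t(y_t)-\ell_t(z)\le\langle w_t,\bar z-\bar y_t\rangle\qquad\text{for all }z\in\mathcal S_t. \tag{6}$$

### 3.2 Active Subspace Selection

The *full* method takes $\mathcal S_t=\mathbb R^{nk}$. The *restricted* method of [6, Definition 1] takes

$$\mathcal S_t=\prod_{r=1}^k\Big(\mathcal T_r(\theta_t^{(r)})+\mathcal T_r\big(\operatorname{prox}_r(G_t)\big)\Big), \tag{7}$$

where $\operatorname{prox}_r$ is the proximal map of $\lambda_r\|\cdot\|_r$. Define

$$p_t:=\operatorname*{argmin}_z\ \ell_t(z)+\tfrac12|z|^2=-[\operatorname{prox}_1(G_t),\dots,\operatorname{prox}_k(G_t)].$$

We use two properties of the selection rule.

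**Property (I).** Each $\mathcal S_t$ contains $\theta_t$ and $p_t$.

**Property (II).** The sequence $(\mathcal S_t)$ takes finitely many values.

The full method has both properties for arbitrary norms. Rule (7) always has Property (I), since $x\in\mathcal T_r(x)$. For group norms it also has Property (II), since there are finitely many sets of blocks.

> **Algorithm 1** (QUIC & DIRTY [6], with exact subproblem solutions).
> Given $\theta_0$, repeat for $t=0,1,\dots$:
> 1. Compute $G_t$, $H_t$ and $\mathcal S_t$.
> 2. Solve (4) to obtain $d_t$.
> 3. Find $\alpha_t$ by (5), and set $\theta_{t+1}=\theta_t+\alpha_td_t$.

## 4 Convergence

We settle the line search first, before anything is known about convergence. The argument combines the descent inequality of [14] with the classical count of damped Newton steps [1, Section 9.5.3].

**Lemma 1.** *The line search terminates, the iterates are bounded, and $\delta_t$, $\bar d_t$ and $w_t$ tend to zero. If $\sigma<1/2$, then $\alpha_t=1$ for all large $t$.*

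Appendix 6.1 proves this from (6) at $z=\theta_t$. The points $z=0$ and $z=y_t+p_t$ then give global convergence, which is [6, Theorem 1]. The idea that rescaling and one new direction suffice for a norm regularizer is familiar from conditional gradient methods [5, 16].

**Theorem 1.** *Under Property (I), $F(\theta_t)\to\min F$, and every cluster point of $(\theta_t)$ is a minimizer. If all minimizers have the same sum $\bar\theta^\star$, as they do when $\mathcal L$ is strongly convex, then $\bar\theta_t\to\bar\theta^\star$.*

See Appendix 6.2. For the main theorem, the fourth test point is a minimizer. As in [6], the error is $e_t:=\bar\theta_t-\bar\theta^\star$.

**Theorem 2 (main theorem).** *Let $\mathcal L$ be $m$-strongly convex with an $\eta$-Lipschitz Hessian, and let $\sigma<1/2$. Under Properties (I) and (II), from any starting point, $e_t\to0$ and*

$$|e_{t+1}|\le\frac{\eta}{2m}|e_t|^2\qquad\text{for all large }t. \tag{8}$$

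See Appendix 6.3. Once a minimizer is known to lie in $\mathcal S_t$, the remaining estimate is the standard one for proximal Newton methods [10, 15]. The value $\sigma=10^{-4}$ suggested in [6] satisfies $\sigma<1/2$, and Appendix 6.6 shows that this condition is necessary.

The theorem in [6] also assumes strict complementarity:

$$\big\|\Pi_{\mathcal T_r(\theta^{\star(r)})^\perp}\nabla\mathcal L(\bar\theta^\star)\big\|_r^*<\lambda_r,\qquad r=1,\dots,k, \tag{9}$$

where $\Pi$ denotes orthogonal projection. Theorem 2 needs neither (9) nor uniqueness of the optimal components.

## 5 Applications

### 5.1 Sparse and Group Sparse Models

Theorem 2 covers the restricted method for any number of group norms, including the multi-task regularizer of [8]. For these norms, finite identification [6, Theorem 2] becomes a consequence of the analysis.

**Corollary 1.** *Use rule (7) with group norms, under the hypotheses of Theorem 2. Suppose (9) holds at every cluster point $\theta^\star$ of the iterates. Then these points have a common support, and $\mathcal S_t=\prod_r\mathcal T_r(\theta^{\star(r)})$ for all large $t$.*

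See Appendix 6.4.

### 5.2 Low-Rank Models

For the nuclear norm, Theorem 1 applies to rule (7) and Theorem 2 applies to the full method. However, the subspaces in (7) can rotate forever, and the quadratic rate can then fail.

Two other low-rank rules appear in [6]. One uses $\operatorname{span}\{u_iv_j^T\}$ in place of $\mathcal T(X)$, where $u_i,v_j$ are the columns of $U,V$. The other, [6, eq. (14)], takes $\mathcal S_t=\{U_AMV_A^T\}$ with $M$ arbitrary. Here $U_A$ and $V_A$ span the left and right singular vectors, respectively, of $\theta_t$ and $\operatorname{prox}(\theta_t-G_t)$. The rate fails for these rules too.

**Proposition 1.** *Let $k=1$, $\lambda_1=1$ and $\sigma<1/2$, and use the nuclear norm. For each statement below, there is a starting point and a strongly convex loss with Lipschitz Hessian, satisfying (9), for which it holds.*

*(a) Under rule (7), $|e_{2j+2}|/|e_{2j+1}|\to1/\sqrt{27}$, and $\mathcal S_t$ never equals $\mathcal T(\theta^\star)$.*

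*(b) Under either of the other two rules, $|e_{t+1}|\ge|e_t|/10>0$ for all $t$.*

See Appendix 6.5. Thus (9) cannot replace Property (II), and Theorems 2 and 3 of [6] fail for the restricted method with general decomposable norms.

## 6 Appendix

We omit the index $t$ when discussing a single iteration.

### 6.1 Proof of Lemma 1

Taking $z=\theta$ in (6) gives

$$\delta\le-\langle H\bar d,\bar d\rangle\le-m|\bar d|^2. \tag{10}$$

Let $a$ be the largest trial step for which $c:=(1-\sigma)/a>1/2$. Thus $a=1$ if $\sigma<1/2$. The Hessian is uniformly continuous on bounded sets, and $H$ dominates both $\nabla^2\mathcal L(\bar\theta)$ and $mI$. So there is $\rho>0$ such that

$$\mathcal L(\bar\theta+v)\le\mathcal L(\bar\theta)+\langle G,v\rangle+c\langle Hv,v\rangle\qquad\text{whenever }F(\theta)\le F(\theta_0)\text{ and }|v|\le\rho.$$

If $\alpha\le a$ and $\alpha|\bar d|\le\rho$, then convexity of $h$ and (10) give

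$$F(\theta+\alpha d)-F(\theta)\le\alpha\delta+c\alpha^2\langle H\bar d,\bar d\rangle\le\alpha(1-ca)\delta=\sigma\alpha\delta.$$

Every such step passes the test. Hence the search terminates, $F(\theta_t)$ is nonincreasing, and the iterates are bounded.

If $\alpha_t<a$, then the step $2\alpha_t\le a$ was rejected, so $2\alpha_t|\bar d_t|>\rho$. That iteration decreases $F$ by at least $\sigma m\alpha_t|\bar d_t|^2\ge\sigma m\rho^2/4$, which can happen only finitely often. For large $t$ we therefore have $\alpha_t\ge a$ and

$$\sigma a|\delta_t|\le F(\theta_t)-F(\theta_{t+1})\to0.$$

Now (10) gives $\bar d_t\to0$, and $w_t\to0$ because $H_t$ is bounded. ∎

### 6.2 Proof of Theorem 1

Let $\theta^\star$ be a minimizer. Apply (3) to the problem defining $p$, at the points $0$ and $p+\theta^\star$. Since $\ell$ is subadditive, this gives

$$|p|^2\le-\ell(p),\qquad-\ell(\theta^\star)\le\langle p,\theta^\star\rangle.$$

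By Property (I) we may take $z=y+p$ in (6), so

$$|p|^2\le-\ell(p)\le\ell(y)-\ell(y+p)\le\langle w,\bar p\rangle\le\sqrt k\,|w|\,|p|.$$

Hence $p_t\to0$. Taking $z=0$ in (6) gives $\ell(y)\le-\langle w,\bar y\rangle$. By convexity of $\mathcal L$,

$$F(\theta)-F(\theta^\star)\le\ell(\theta)-\ell(\theta^\star)=-\delta+\ell(y)-\ell(\theta^\star)\le-\delta-\langle w,\bar y\rangle+\langle p,\theta^\star\rangle.$$

The right side tends to zero by Lemma 1, since $\bar y_t=\bar\theta_t+\bar d_t$ is bounded. So $F(\theta_t)\to\min F$, and all cluster points are minimizers.

If the minimizers share a sum, it is the only cluster point of the bounded sequence $(\bar\theta_t)$, and hence its limit. For strongly convex $\mathcal L$ they do share a sum, since otherwise the midpoint of two minimizers would have a smaller objective value. ∎

### 6.3 Proof of Theorem 2

Theorem 1 gives $e_t\to0$. A subspace that is selected infinitely often contains a bounded subsequence of the iterates. Being closed, it contains a cluster point, which is a minimizer. By Property (II), only such subspaces are selected after some time.

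For large $t$, then, $\mathcal S_t$ contains a minimizer $\theta^\star$, and $\theta_{t+1}=y_t$ by Lemma 1. The minimizer may depend on $t$, but its sum does not. Put $G^\star=\nabla\mathcal L(\bar\theta^\star)$. Inequality (6) at $z=\theta^\star$, and inequality (3) for problem (1) at $z=y$, read

$$\begin{aligned}
h(y)-h(\theta^\star)&\le-\langle G+H(e_{t+1}-e_t),\,e_{t+1}\rangle,\\
h(\theta^\star)-h(y)&\le\langle G^\star,e_{t+1}\rangle.
\end{aligned}$$

Adding them gives

$$m|e_{t+1}|^2\le\langle He_{t+1},e_{t+1}\rangle\le\langle G^\star-G+He_t,\,e_{t+1}\rangle\le\frac\eta2|e_t|^2|e_{t+1}|.$$

The last step is Taylor's bound for $\nabla\mathcal L$ about $\bar\theta_t$. This proves (8). ∎

### 6.4 Proof of Corollary 1

Call block $b$ of component $r$ *tight* if $\|G^\star_b\|^*=\lambda_r$, using the dual of that block's norm. At a cluster point, the nonzero blocks are tight by optimality, and the zero blocks satisfy $\|G^\star_b\|^*<\lambda_r$ by (9). So the support of every cluster point is the set of tight blocks. For large $t$, $\mathcal S_t$ contains a cluster point, and therefore contains all tight blocks.

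Consider any other block. For large $t$, both $G_b$ and $(G+w)_b$ have dual norm below $\lambda_r$. Let $z$ be $y$ with this block set to zero. Then (6) gives

$$\langle(G+w)_b,y^{(r)}_b\rangle+\lambda_r\|y_b^{(r)}\|\le0,$$

which forces $y_b^{(r)}=0$. Since eventually $\theta_{t+1}=y_t$, both $\theta_t^{(r)}$ and $\operatorname{prox}_r(G_t)$ vanish on this block for large $t$. Rule (7) then excludes it. ∎

### 6.5 Proof of Proposition 1

Throughout, $\varepsilon>0$ is sufficiently small and all implied constants are absolute.

**Part (a).** On $\mathbb R^{2\times2}$, let

$$E=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad B=\begin{pmatrix}1&1\\1&1\end{pmatrix},\quad s(X)=\langle B,X-E\rangle,$$

$$\mathcal L(X)=\tfrac12|X-2E|^2+\tfrac13\max(s(X),0)^3.$$

This loss is strongly convex with a Lipschitz Hessian. Since $\nabla\mathcal L(E)=-E$, the minimizer is $E$ and (9) holds.

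From a symmetric iterate, the subproblem is invariant under transposition, so its unique solution is symmetric. All directions below have length $O(\varepsilon)$. They are therefore taken with unit step, by Appendix 6.1 with $\rho$ chosen for the sublevel set $\{F\le F(E)+1\}$.

Let $P_{\mathcal S}(M)$ minimize $\frac12|Z-M|^2+\|Z\|_*$ over $Z\in\mathcal S$. As a proximal map, $P_{\mathcal S}$ is nonexpansive. If $s(X)>0$, the optimality condition for (4) shows that its solution $Y$ satisfies

$$Y=P_{\mathcal S}(2E+\tau B),\qquad\tau=s(X)^2-2s(X)s(Y). \tag{11}$$

Say that $X$ has *type $\varepsilon$* if it is symmetric and invertible, and $|X-E-\varepsilon J|\le\varepsilon/2$. Then $\varepsilon\le s(X)\le3\varepsilon$. We follow two steps $X\to Y\to Z$ from such a point.

*First step.* Since $X$ is invertible, $\mathcal S$ is the whole space and $P_{\mathcal S}(2E)=E$. Thus $s(Y)=O(|\tau|)$, and (11) gives $\tau=s(X)^2(1+O(\varepsilon))>0$.

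The eigenvalues of $2E+\tau B$ are $2+\tau+O(\tau^2)$ and $O(\tau)$. Its leading eigenvector is $u=(\cos\phi,\sin\phi)^T$, where $\phi=\tau/2+O(\tau^2)$. Soft-thresholding gives the rank-one matrix

$$Y=(1+\tau+O(\tau^2))\,uu^T=E+\tau E+\tfrac\tau2J+O(\tau^2).$$

In particular, $s(Y)=2\tau+O(\tau^2)>0$. The matrix $W=2E+\tau B-Y$ has spectral norm at most 1, and $B\succeq0$. Hence

$$\nabla\mathcal L(Y)=-W+(s(X)-s(Y))^2B\succeq-I.$$

This gradient is close to $-E$, so it is also $\preceq I$. Therefore $\operatorname{prox}(\nabla\mathcal L(Y))=0$, and the next subspace is $\mathcal S'=\mathcal T(Y)$.

*Second step.* Use the orthonormal basis $u,\ (-\sin\phi,\cos\phi)^T$. In this basis the symmetric elements of $\mathcal S'$ are $\left(\begin{smallmatrix}a&b\\b&0\end{smallmatrix}\right)$, with nuclear norm $\sqrt{a^2+4b^2}$. The matrix $2E$ becomes $\left(\begin{smallmatrix}2&-2\phi\\-2\phi&0\end{smallmatrix}\right)+O(\phi^2)$. The strongly convex function

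$$\tfrac12(a-2)^2+(b+2\phi)^2+\sqrt{a^2+4b^2}$$

has gradient $O(\phi^2)$ at $(1,-2\phi/3)$. So $P_{\mathcal S'}(2E)$ has coordinates $(a,b)=(1,-2\phi/3)+O(\phi^2)$.

By (11), $Z=P_{\mathcal S'}(2E+\tau'B)$ with $\tau'=s(Y)^2-2s(Y)s(Z)$. Nonexpansiveness gives $s(Z)=O(\tau+|\tau'|)$, and hence $\tau'=O(\tau^2)$. So $Z$ also has coordinates $(1,-2\phi/3)+O(\phi^2)$, and $\det Z=-b^2\ne0$. In the original basis,

$$Z=E+\tfrac\phi3J+O(\phi^2).$$

Thus $Z$ has type $\phi/3$, which is of order $\varepsilon^2$, and the cycle repeats forever. Along the run,

$$\frac{|Z-E|}{|Y-E|}\to\frac{\sqrt2/6}{\sqrt{3/2}}=\frac1{\sqrt{27}}.$$

The selected subspaces alternate between the whole space and $\mathcal T(Y)\ne\mathcal T(E)$.

**Part (b).** Use $3\times1$ matrices, whose nuclear norm is $|x|$, and let

$$\mathcal L(\xi_1,\xi_2,\xi_3)=\tfrac12\big((\xi_1-2)^2+\xi_2^2+3\xi_3^2\big).$$

The minimizer is $x^\star=(1,0,0)$, and (9) holds. Near $x^\star$, the function $F$ is smooth and 1-strongly convex, with $D:=\nabla^2F(x^\star)=\operatorname{diag}(1,2,4)$.

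Write $g_t=\nabla F(x_t)=G_t+x_t/|x_t|$, and suppose $0\ne g_t\perp x_t$. Then $|G_t|>1$ and $|x_t-G_t|>1$, so both rules select $\mathcal S_t=\operatorname{span}(x_t,g_t)$. The quadratic model is exact, so the unit step is accepted by (10), and $x_{t+1}$ minimizes $F$ over $\mathcal S_t$. Hence $g_{t+1}\perp\mathcal S_t$, and in particular $g_{t+1}\perp x_{t+1}$.

Let $x_0$ minimize $F$ on the line spanned by $(1,2\varepsilon,\varepsilon)$. Then $g_0\perp x_0$ and $g_0=4\varepsilon(0,1,1)+O(\varepsilon^2)$. Suppose inductively that $g_0,\dots,g_t$ are nonzero. Each step so far does at least as well as any gradient step, so it contracts $F-\min F$ by a fixed factor. Consequently $\sum_{j\le t}|x_j-x^\star|=O(\varepsilon)$, uniformly in $t$.

Set $\nu_0=g_0/|g_0|$ and $\nu_{j+1}=(x_j/|x_j|)\times\nu_j$. For $j\le t$, the vector $g_j$ is parallel to $\nu_j$, and $\nu_{j+1}$ is a unit normal to $\mathcal S_j$. Also,

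$$\nu_{j+1}=x^\star\times\nu_j+O(|x_j-x^\star|).$$

Summing these errors shows that $\nu_j$ is within $O(\varepsilon)$ of the vector $(0,1,1)/\sqrt2$ rotated by $j$ quarter turns about $x^\star$, for $j\le t+1$. It follows that $|\langle\nu_{t+1},D^{-1}\nu_t\rangle|=\frac18+O(\varepsilon)$.

Finally, $x_t-x^\star=D^{-1}g_t+O(\varepsilon|g_t|)$ and $|g_t|\ge|x_t-x^\star|$. Since both $x_t$ and $x_{t+1}$ lie in $\mathcal S_t$,

$$|x_{t+1}-x^\star|\ge|\langle\nu_{t+1},x_{t+1}-x^\star\rangle|=|\langle\nu_{t+1},x_t-x^\star\rangle|=\big(\tfrac18+O(\varepsilon)\big)|g_t|\ge\tfrac1{10}|x_t-x^\star|.$$

In particular $g_{t+1}\ne0$, which completes the induction. ∎

### 6.6 Necessity of $\sigma<1/2$

Take $n=k=1$, $h(x)=|x|$ and $\mathcal L(x)=|x|^3/3+x^2/2-3x$. The minimizer is $1$. At $x_t\in[\frac12,1)$, the full and restricted methods both give

$$d=\frac{(1-x_t)(x_t+2)}{1+2x_t}\in\Big(0,\tfrac54(1-x_t)\Big],\qquad F(x_t+d)-F(x_t)=\frac\delta2+\frac{d^3}3.$$

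If $\sigma\ge1/2$, the last quantity exceeds $\sigma\delta$, so $\alpha_t\le1/2$. Then $x_{t+1}\in[\frac12,1)$ and $1-x_{t+1}\ge\frac38(1-x_t)$. The convergence is therefore no faster than linear.
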